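# Minimax Regret for Reduced-Rank Multi-objective Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments often record many noisy outcomes whose treatment effects are driven by a few latent factors. Nwankwo, Jordan and Zhou (2024) proposed using this structure for policy learning and proved a generalization bound under a linear Gaussian model. We determine how much the structure can reduce regret. Suppose that the effects on $k$ outcomes lie in an unknown $r$-dimensional subspace and that the policy class has VC dimension $d$. Above an explicit sample size, the minimax regret is, up to universal constants,
$$
\sqrt{\frac{\min\{\sigma^2 d,\ \ \sigma^2 r+\sigma_S^2(d+\sqrt{kd})\}}{n}} .
$$
Here $\sigma^2$ is the second moment of the scalarized score, and $\sigma_S^2\le\sigma^2$ is its value under the best control variates available to someone who knows the subspace. The upper bound requires no regression model, eigengap or incoherence condition. It is attained without knowing $r$ or $\sigma_S$, and it extends to approximately low-rank effects. Our method expresses each policy's value through a small set of representative policies, and evaluates those on fresh data.

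## 1 Introduction

A program that aims to reduce poverty may track consumption, savings, earnings and many other quantities. A decision maker chooses weights for these outcomes and looks for a treatment rule with a good weighted value. One can form the weighted outcome first and then apply a single-outcome method. This gives regret of order $\sigma\sqrt{d/n}$, which is optimal when nothing else is known (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). If the outcomes respond to treatment through a few shared factors, however, forming the index first discards information.

Nwankwo, Jordan and Zhou (2024), henceforth NJZ, use this information through reduced-rank regression and control variates. Their main result (Theorem 2) concerns $N$ policies, outcomes bounded by $L$, and a linear model with $p$ Gaussian covariates. It bounds the shortfall in the value of the learned policy by
$$
\sqrt{\frac{2\log(2N/\delta)\,\sup_\pi \mathrm{Var}[\phi(D^*;\pi)]}{n}}+\frac{2L\log(2N/\delta)}{3n}+O_p(n^{-1/2}), \tag{1}
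$$
where $\phi$ is their control variate score. When the rank is correctly specified, their appendix bounds the last term at order $\sqrt{r(k+p)/n}$. This is never smaller than the rate $\sqrt{p/n}$ obtained by regressing the weighted outcome alone on the covariates. Thus (1) leaves open whether low rank improves the regret rate, and by how much.

We make three contributions. First, we prove a regret bound in which the complexity of the policy class is multiplied only by the oracle variance $\sigma_S^2$, while the full variance $\sigma^2$ multiplies only the rank (Theorem 1). The conditional effects may be arbitrary functions of the covariates, and the policy class may be infinite. Second, we prove a matching lower bound for every VC class (Theorem 2). For example, if $\sigma_S^2/\sigma^2=r/k$, the optimal regret is of order $\sigma\sqrt{r(1+d/k)/n}$ whenever this is below the single-outcome rate. Finally, in the linear model of NJZ, we replace $r(k+p)$ by a quantity that is at most of order $p$ and can be of order $r$ (Corollary 1).

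## 2 Problem Setup and Related Work

We observe $n\ge4$ i.i.d. triples $(X_i,T_i,Y_i)$, with $T_i\in\{0,1\}$ and $Y_i=Y_i(T_i)\in\mathbb R^k$. Treatment is unconfounded given $X$, and the propensities $e_t(x)\in(0,1)$ are known. Let $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$.

A policy $\pi(x)\in[0,1]$ is a probability of treatment. Its vector value, measured relative to treating no one, is $v(\pi)=\mathbb E[\pi(X)\tau(X)]$. Outcomes are losses. Given nonzero weights $\rho\in\mathbb R^k$ and a policy class $\Pi$, the value and the regret are
$$
V(\pi)=\rho^\top v(\pi),\qquad R(\pi)=V(\pi)-\inf_{\pi'\in\Pi}V(\pi').
$$
We take $\Pi$ to be countable, to avoid questions of measurability. We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_M^2=u^\top Mu$. The letter $C$ denotes universal constants that may change from line to line.

### 2.1 Scores for causal estimation

For fixed functions $h_0,h_1$ with values in $\mathbb R^k$, define the score
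$$
\Gamma=h_1(X)-h_0(X)+\frac{2T-1}{e_T(X)}\{Y-h_T(X)\}.
$$
Then $\mathbb E[\Gamma\mid X]=\tau(X)$, so $v(\pi)=\mathbb E[\pi(X)\Gamma]$. Taking $h_t=0$ gives inverse propensity weighting. Outcome models fitted on separate data give doubly robust and control variate scores.

**Assumption 1 (Second moments).** The matrix $\Sigma=\mathbb E[\Gamma\Gamma^\top]$ is finite and nonsingular.

Put $\sigma=\|\rho\|_\Sigma$. This is the scale of the regret in single-outcome policy learning.

### 2.2 Reduced rank for treatment effects

For a subspace $S\subseteq\mathbb R^k$, define
$$
\sigma_S=\min_{\beta-\rho\in S^\perp}\|\beta\|_\Sigma,\qquad 
\alpha_S=\sup_{\pi\in\Pi}\ \min_{u\in S}\|v(\pi)-u\|_{\Sigma^{-1}} .
$$
The quantity $\alpha_S$ measures the departure from low rank, and it vanishes if $\tau(X)\in S$ almost surely. In that case every $u\in S^\perp$ yields a mean-zero control variate $\pi(X)u^\top\Gamma$. The number $\sigma_S^2\le\sigma^2$ is the second moment of the score after the best such adjustment.

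NJZ assume that $\mathbb E[Y(t)\mid X]=A_tB_tX$. This gives $\alpha_S=0$ for the span $S$ of the columns of $A_0$ and $A_1$, whose dimension is at most twice their rank. Our setting places no restriction on the baseline $\mathbb E[Y(0)\mid X]$, or on how the latent effects depend on $X$.

### 2.3 Multi-objective policy classes

We measure the size of a class $\mathcal F$ of $[0,1]$-valued functions by
$$
d(\mathcal F)=\sup\Big(\mathbb E\sup_{f\in\mathcal F}\Big|\sum_i\epsilon_iw_if(x_i)\Big|\Big)^2 .
$$
Here the $\epsilon_i$ are independent random signs. The outer supremum is over finite sequences of points $x_i$ and weights with $\sum_iw_i^2\le1$. Three standard bounds apply.

- A class of $N$ functions has $d(\mathcal F)\le2\log(2N)$, by the sub-Gaussian maximal inequality.
- A class of indicators with VC dimension $D\ge1$ has $d(\mathcal F)\le CD$. This follows from Dudley's integral and the covering bound of Haussler (1995), applied to the measure with masses proportional to $w_i^2$.
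- The logistic policies on $\mathbb R^p$ used by NJZ are mixtures of halfspace indicators, so they have $d(\mathcal F)\le C(p+1)$.

**Related work in policy learning.** Kitagawa and Tetenov (2018), Athey and Wager (2021) and Zhou, Athey and Wager (2023) establish root-$n$ regret for a single outcome. Secondary outcomes have been used to estimate an average effect (Wolf, Koopmeiners and Vock, 2026), to fuse treatment rules (Gao, Wang and Zeng, 2024), and as surrogates for a partly observed outcome (Huang, Jiang and Yan, 2026). These works do not characterize regret under an unknown low-rank structure.

**Related work in low-rank estimation.** Apart from NJZ, the closest work is Chen and Lyu (2026), on robust allocation from an incomplete payoff matrix with independent noise. They project onto a cross-fitted estimate of the subspace and keep the unprojected estimate as a fallback. Their low-rank rate assumes incoherence and a bounded condition number, and it is optimal up to logarithms for a class of clustered problems. Subspace recovery also underlies the low-rank bandit bounds of Jedra et al. (2024). Chernozhukov et al. (2023) study linear functionals of low-rank matrices, including the cost of weak signals. Our bound is uniform over a general policy class, has no logarithmic loss, and holds even when the subspace cannot be estimated.

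Several ingredients have precedents. Removing noise bias from a Gram matrix by using only products of independent terms appears in Cai et al. (2021) and Bibaut et al. (2024). The threshold $\sqrt{kd}$ is familiar from rectangular matrix denoising (Cai and Zhang, 2018). Our relaxation of projection matrices resembles that of Vu et al. (2013). Representing all actions through a few is the idea behind barycentric and volumetric spanners (Awerbuch and Kleinberg, 2008; Hazan and Karnin, 2016). We construct a spanner from noisy vector values, with an error that does not depend on their conditioning.

## 3 Methodology

### 3.1 Estimators

Split the sample into folds $j=0,1,2,3$ of size $m=\lfloor n/4\rfloor$. Let $\hat v_j(\pi)$ and $\hat\Sigma_j$ be the averages of $\pi(X_i)\Gamma_i$ and $\Gamma_i\Gamma_i^\top$ over fold $j$. Define
$$
\mathcal E_j=\{\Sigma/2\preceq\hat\Sigma_j\preceq2\Sigma\},\qquad q_n=\Pr(\mathcal E_0^c).
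$$
The tails of the outcomes enter our results only through $q_n$.

- Assumption 1 alone gives $q_n\to0$.
- If $\|\Gamma\|_{\Sigma^{-1}}\le L$, then $q_n\le2ke^{-m/(8L^2)}$ (Tropp, 2012, Theorem 1.1).
- If $\|u^\top\Gamma\|_{\psi_2}\le4\|u\|_\Sigma$ for all $u$, then $q_n\le2e^{-n/C}$ for $n\ge Ck$ (Vershynin, 2012, Theorem 5.39).

The following symmetrization bound controls the usual estimator. All proofs are in the appendix.

**Lemma 1 (Deviation bound for one outcome).** Let $(X_i,U_i)$, $i\le m$, be i.i.d. with $\mathbb EU^2=s^2<\infty$, and let $\mathbb E_m$ denote their average. Let $\mathcal F$ be countable with $d(\mathcal F)\le d$. For $x\ge1$,
$$
\Pr\Big(\sup_{f\in\mathcal F}|(\mathbb E_m-\mathbb E)f(X)U|>10s\sqrt{\tfrac{d+x}{m}}\ \text{ and }\ \mathbb E_mU^2\le2s^2\Big)\le e^{-x}.
$$

Taking $U=\rho^\top\Gamma$ gives the rate $\sigma\sqrt{d/n}$. An oracle who knew a subspace with $\alpha_S=0$ could use the optimal $U=\beta^\top\Gamma$ and obtain $\sigma_S\sqrt{d/n}$.

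### 3.2 Deriving a spanner estimator

When signals are weak, the oracle's weights cannot be learned. We instead learn which combinations of policies have nearly the same vector value.

A *combination* is a finitely supported function $c:\Pi\to\mathbb R$. We extend any map $f$ on $\Pi$ by $f(c)=\sum_\pi c(\pi)f(\pi)$, and we identify $\pi$ with the combination that puts weight one on it. Given $d\ge\max\{1,d(\Pi)\}$ and $\delta\in(0,1)$, set
$$
\ell=\log(8/\delta),\qquad\Delta=d+\ell,\qquad\eta=\sqrt{\frac{\Delta+\sqrt{k\Delta}}{m}},\qquad\lambda=C_0\eta,
$$
where $C_0$ is the universal constant of Proposition 1 below.

**Algorithm 1 (Spanner-denoised policy learning).**

1. *Standardize.* Put $W=\hat\Sigma_0^{-1/2}$ and $\hat\sigma=\|\rho\|_{\hat\Sigma_0}$. If $\hat\Sigma_0$ is singular, return any policy. Let $a_j(\pi)=W\hat v_j(\pi)$ and $\bar a=(a_1+a_2)/2$.

2. *Estimate the geometry.* Let $Q(\pi,\pi')=\frac12\{a_1(\pi)^\top a_2(\pi')+a_2(\pi)^\top a_1(\pi')\}$. Compute
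$$
\hat H\in\arg\min_{0\preceq H\preceq I}\ \sup_{\pi,\pi'}\big|\bar a(\pi)^\top H\bar a(\pi')-Q(\pi,\pi')\big|,\qquad g(\pi)=\hat H^{1/2}\bar a(\pi).
$$

3. *Select representatives.* Say that $\pi'$ *covers* $\pi$ if $\inf_{\|c\|_1\le1/2}\|g(\pi)-g(\pi')-g(c)\|\le3\lambda$. Start with $\mathcal D=\emptyset$. While some policy is covered by no member of $\mathcal D$, add the first such policy.

4. *Represent each policy.* Let $c_\pi$ minimize $\|g(\pi)-g(c)\|$ over combinations supported on $\mathcal D$ with $\|c\|_1\le2$.

5. *Evaluate.* Put $\tilde V(\pi)=\rho^\top\hat v_3(c_\pi)$. Let $\hat V(\pi)$ be the point nearest to $\tilde V(\pi)$ in the interval $\rho^\top\hat v_3(\pi)\pm15\hat\sigma\sqrt{\Delta/m}$.

6. *Optimize.* Return $\hat\pi$ with $\hat V(\hat\pi)\le\inf_\Pi\hat V+\hat\sigma/n$.

Step 3 terminates because $g$ is bounded and the selected values of $g$ are more than $3\lambda$ apart. For a class of $N$ policies, the algorithm solves one semidefinite program and $O(N^2)$ convex quadratic programs, all of polynomial size.

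The first result says that Step 2 recovers the length of every combination of values. A single fold estimates a value vector with error of order $\sqrt{(k+d)/m}$. The error $\eta$ is much smaller when $k\gg d$.

**Proposition 1 (Recovery of lengths).** There is a universal constant $C_0$ with the following property. Let $S$ satisfy $\dim S\le\Delta$ and $\alpha_S\le\sqrt{\Delta/m}$. Let $P$ be the orthogonal projection onto $WS$, and put $z(\pi)=PWv(\pi)$. On $\mathcal E_0\cap\mathcal E_1\cap\mathcal E_2$, outside an event of probability at most $6e^{-\ell}$,
$$
\big|\,\|g(c)\|-\|z(c)\|\,\big|\le\lambda\|c\|_1\quad\text{for every combination }c. \tag{2}
$$

The second result is deterministic.

**Lemma 2 (A small spanner).** If (2) holds and $r=\dim S$, then $|\mathcal D|\le5^r$ and $\|z(\pi)-z(c_\pi)\|\le9\lambda$ for every $\pi\in\Pi$.

The last fold therefore only has to evaluate $5^r$ policies, at a cost of order $\sigma\sqrt{r/n}$. The representation error lies essentially in $S$, where $\rho$ agrees with the oracle's weights. Its cost is of order $\sigma_S\eta$, although those weights are never computed.

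### 3.3 Analysis

**Theorem 1 (Regret bound).** Under Assumption 1, with probability at least $1-\delta-4q_n$, both $\sup_{\pi\in\Pi}|\hat V(\pi)-V(\pi)|$ and $R(\hat\pi)$ are at most
$$
C\min\left\{\sigma\sqrt{\frac{\Delta}{n}},\ \ \inf_{S}\left[\sigma\sqrt{\frac{\dim S+\ell}{n}}+\sigma_S\sqrt{\frac{\Delta+\sqrt{k\Delta}}{n}}+\sigma\alpha_S\right]\right\}. \tag{3}
$$
The infimum is over all subspaces of $\mathbb R^k$.

For a finite class one may take $d=2\log(2N)$. The second term in (3) then replaces the variance that multiplies $\log N$ in (1) by the oracle variance, and the number of covariates does not appear. The first term shows that the algorithm keeps the single-outcome rate, up to a constant, when there is no useful low-rank structure.

Under exact low rank, the bound cannot be improved.

**Theorem 2 (Lower bound).** Let $\Pi$ shatter $d\ge1$ points, and fix $1\le r<k$, $\bar\sigma>0$ and $0<\gamma\le1$. Let $\mathcal P$ consist of the distributions with $e_1\equiv1/2$ whose score with $h_t=0$ satisfies Assumption 1 and the following conditions:

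- $\|u^\top\Gamma\|_{\psi_2}\le4\|u\|_\Sigma$ for all $u$, and $\sigma\le\bar\sigma$;
- $\tau(X)\in S$ almost surely, for some $S$ with $\dim S\le r$ and $\sigma_S\le\gamma\bar\sigma$.

If $n\ge k+d+r^2/\gamma^2$, then for every learning rule $\hat\pi$ there is a distribution in $\mathcal P$ under which
$$
\Pr\left(R(\hat\pi)\ge\frac{\bar\sigma}{80}\sqrt{\frac{\min\{d,\ r+\gamma^2(d+\sqrt{kd})\}}{n}}\right)\ge\frac17. \tag{4}
$$

Suppose that $\Pi$ has VC dimension $d$ and $n\ge Ck+d+r^2/\gamma^2$. Theorem 1 with $\delta=1/20$ attains the rate in (4) with probability at least $9/10$, uniformly over $\mathcal P$. Thus (4) is the minimax rate, jointly in $n,d,k,r,\gamma$ and $\bar\sigma$. In the hard instances, $\Gamma$ equals the doubly robust score built from the true outcome models, so the lower bound does not come from a poor choice of $h_t$.

In the linear model, the outcome noise need not interact with the complexity of $\Pi$ at all. Run Steps 1–5 on the class $\mathcal H$ of indicators of affine halfspaces with rational coefficients, using the complexity bound $C(p+1)$. With $\mathbb E_n$ denoting the full-sample average, let
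$$
\hat\theta\in\arg\min_\vartheta\ \sup_{f\in\mathcal H}\big|\hat V(f)-\vartheta^\top\mathbb E_n[f(X)X]\big|.
$$
Let $\hat\pi_{\rm lin}$ minimize $\hat\theta^\top\mathbb E_n[\pi(X)X]$ over $\Pi$, to within $\hat\sigma/n$.

**Corollary 1 (Linear reduced-rank model).** Suppose that Assumption 1 holds, $X\in\mathbb R^p$ is Gaussian, and $\tau(x)=\Theta x$, where $\Theta$ has rank $r$ and range $S$. Put $s^2=\mathbb E(\rho^\top\tau(X))^2$ and $\bar p=p+\ell$. With probability at least $1-2\delta-4q_n-e^{-n/12}$,
$$
R(\hat\pi_{\rm lin})\le Cs\sqrt{\frac{d+\ell}{n}}+C\min\left\{\sigma\sqrt{\frac{\bar p}{n}},\ \ \sigma\sqrt{\frac{r+\ell}{n}}+\sigma_S\sqrt{\frac{\bar p+\sqrt{k\bar p}}{n}}\right\}.
$$

The first term contains no outcome noise, as in the denoised variants of NJZ. The second replaces their $\sqrt{r(k+p)/n}$.

## 4 Examples

**The gain for a typical objective.** The ratio $\sigma_S/\sigma$ is the cosine of the angle between $\Sigma^{1/2}\rho$ and $\Sigma^{-1/2}S$. Hence $\sigma_S^2/\sigma^2$ has average exactly $r/k$ over any $\Sigma$-orthogonal basis of objectives. For an objective with this ratio, fixed $\delta$ and $r\ge1$, the regret is at most of order
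$$
\sigma\sqrt{\frac{r(1+d/k)}{n}} .
$$
Once $k\ge d$, this rate does not depend on the complexity of the policy class. At the other extreme, if $\sigma_S=\sigma$, the weights are already optimal and the rate is the single-outcome one.

**Approximate low rank.** Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $\Sigma^{-1/2}\mathbb E[\tau(X)\tau(X)^\top]\Sigma^{-1/2}$. Let $S$ be the image under $\Sigma^{1/2}$ of a leading $r$-dimensional eigenspace. Cauchy–Schwarz gives $\alpha_S\le\sqrt{\nu_{r+1}}$, and Theorem 1 selects the best $r$ automatically. The approximation term involves only the first omitted eigenvalue, whereas the corresponding term in the appendix of NJZ sums over all omitted directions.

## 5 Conclusion

We have identified the minimax regret of policy learning with reduced-rank treatment effects. Relative to an oracle who knows the subspace, the learner pays $\sigma\sqrt{r/n}+\sigma_S(kd)^{1/4}/\sqrt n$, capped at the single-outcome rate, and both terms are necessary. Our constants are universal but not optimized, and the guarantees require enough data to estimate $\Sigma$ within a factor of two. Sharp constants, a data-driven choice of $\lambda$, and an empirical evaluation remain for future work.

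## 6 Impact Statement

The results take the weights $\rho$ as given and do not address whether they express a fair objective. Our method uses latent structure only to reduce noise, and it assigns no substantive meaning to the factors.

## Appendix A. Regret bounds for policy learning

### A.1 Preliminaries

For a bounded set $\mathcal U\subset\mathbb R^k$ and $G\sim N(0,I_k)$, put
$$
w(\mathcal U)=\mathbb E\sup_{u\in\mathcal U}|G^\top u|,\qquad\mathrm{rad}(\mathcal U)=\sup_{u\in\mathcal U}\|u\|.
$$
We use the following result without proof.

**Majorizing measure theorem** (Talagrand, 2014, Theorem 2.4.1). There are sets $\mathcal U_i\subseteq\mathcal U$ with $|\mathcal U_i|\le2^{2^i}$ and maps $p_i:\mathcal U\to\mathcal U_i$ such that
$$
\sup_{u\in\mathcal U}\sum_{i\ge0}2^{i/2}\|u-p_i(u)\|\le Cw(\mathcal U).
$$

Part (a) of the next lemma is a Chevet-type inequality, proved by the usual generic chaining.

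**Lemma 3 (Random seminorms).** Let $d\ge1$. Let $\mathcal N$ be a random seminorm on $\mathbb R^k$ such that
$$
\Pr\big(\mathcal N(u)>15\|u\|\sqrt{d+x}\big)\le e^{-x}\quad\text{for all }u\text{ and all }x\ge1.
$$
Fix a bounded set $\mathcal U$, an orthogonal projection $M$, and $x\ge1$. Each of the following holds with probability at least $1-e^{-x}$:

(a) $\sup_{u\in\mathcal U}\mathcal N(u)\le C\{w(\mathcal U)+\mathrm{rad}(\mathcal U)\sqrt{d+x}\}$;

(b) $\mathbb E_G\,\mathcal N(MG)\le C\sqrt{k(d+x)}$, where $G$ is independent of $\mathcal N$.

*Proof.* (a) Let $i_0$ be the least integer with $2^{i_0}\ge d+x$. At level $i_0$, list the vectors of $\mathcal U_{i_0}$. At each level $i>i_0$, list the differences between a vector of $\mathcal U_i$ and a vector of $\mathcal U_{i-1}$. Level $i$ contains at most $2^{2^{i+1}}$ vectors.

Apply the hypothesis at level $i$ with $4\cdot2^i$ in place of $x$. The total failure probability is at most
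$$
\sum_{i\ge i_0}2^{2^{i+1}}e^{-4\cdot2^i}\le e^{-2^{i_0}}\le e^{-x}.
$$
Otherwise, every vector $u$ at level $i$ satisfies $\mathcal N(u)\le15\sqrt5\,2^{i/2}\|u\|$. A seminorm on $\mathbb R^k$ is continuous, and $p_i(u)\to u$. Hence, for $u\in\mathcal U$,
$$
\mathcal N(u)\le C2^{i_0/2}\mathrm{rad}(\mathcal U)+C\sum_{i>i_0}2^{i/2}\|p_i(u)-p_{i-1}(u)\|.
$$
The sum is at most $Cw(\mathcal U)$ by the triangle inequality, and $2^{i_0}\le2(d+x)$.

(b) Integrating the tail bound gives $\|\mathcal N(u)\|_{L^x}\le C\|u\|\sqrt{d+x}$. By Minkowski's integral inequality,
$$
\|\mathbb E_G\,\mathcal N(MG)\|_{L^x}\le C\sqrt{d+x}\ \mathbb E\|G\|\le C\sqrt{k(d+x)}.
$$
Markov's inequality for the $x$-th moment finishes the proof. ∎

### A.2 Proofs

**Proof of Lemma 1.** The case $s=0$ is trivial, so assume $s=1$. Put $y=10\sqrt{(d+x)/m}$, and draw an independent copy $(X_i',U_i')$ of the sample.

On the event in the lemma, fix an $f$ whose deviation exceeds $y$. By Chebyshev's inequality, its deviation in the copy exceeds $2/\sqrt m$ with probability at most $1/4$. By Markov's inequality, $\sum_iU_i'^2>4m$ with probability at most $1/4$. The probability in the lemma is therefore at most
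$$
2\Pr\Big(\sup_f\Big|\sum_i\{f(X_i)U_i-f(X_i')U_i'\}\Big|>my-2\sqrt m,\ \ \sum_i(U_i^2+U_i'^2)\le6m\Big).
$$

The second condition is unchanged when an observation is exchanged with its copy. We may therefore multiply the summands by independent signs $\epsilon_i$.

Condition on both samples, and suppose that the second condition holds. By the definition of $d(\mathcal F)$, the supremum has mean at most $\sqrt{12dm}$. Changing $\epsilon_i$ changes it by at most $2(|U_i|+|U_i'|)$, and the squares of these bounds sum to at most $48m$. By McDiarmid's inequality, it exceeds
$$
\sqrt{12dm}+\sqrt{24m(x+\log2)}
$$
with probability at most $e^{-x}/2$. Finally, $2+\sqrt{12d}+\sqrt{24(x+\log2)}\le10\sqrt{d+x}$ for $x\ge1$. ∎

**Proof of Proposition 1.** Condition on fold 0, and suppose that $\mathcal E_0$ holds. Then $W$ and $P$ are fixed. Put $P^\perp=I-P$ and write
$$
a_j(\pi)=z(\pi)+y(\pi)+\zeta_j(\pi),\qquad y=P^\perp Wv,\quad\zeta_j=W(\hat v_j-v).
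$$
Since $\hat\Sigma_0^{-1}\preceq2\Sigma^{-1}$,
$$
\sup_\pi\|y(\pi)\|\le\sqrt2\,\alpha_S\le\sqrt{2\Delta/m}. \tag{5}
$$

*Step 1: the noise.* For $j=1,2$, define the independent random seminorms
$$
\mathcal N_j(u)=\mathbf 1_{\mathcal E_j}\sqrt m\,\sup_\pi|u^\top\zeta_j(\pi)|.
$$
We have $\mathbb E(u^\top W\Gamma)^2\le2\|u\|^2$. Lemma 1 with $U=u^\top W\Gamma$ shows that both seminorms satisfy the hypothesis of Lemma 3.

Apply Lemma 3(a) with $x=\ell$ to the unit balls of $WS$ and of $\mathbb R^k$. Their widths are at most $\sqrt\Delta$ and $\sqrt k$. On $\mathcal E_1\cap\mathcal E_2$, except with probability $4e^{-\ell}$, we obtain for $j=1,2$
$$
\sup_\pi\|P\zeta_j(\pi)\|\le C\sqrt{\Delta/m},\qquad\sup_\pi\|\zeta_j(\pi)\|\le C\sqrt{(k+\Delta)/m}. \tag{6}
$$

Now let $\mathcal U=\{\sqrt m\,P^\perp\zeta_1(\pi):\pi\in\Pi\}$. On $\mathcal E_1$, its width equals $\mathbb E_G\,\mathcal N_1(P^\perp G)$. By Lemma 3(b), this is at most $C\sqrt{k\Delta}$, except with probability $e^{-\ell}$. By (6), its radius is at most $C\sqrt{k+\Delta}$.

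Condition also on fold 1, and apply Lemma 3(a) to $\mathcal N_2$ and $\mathcal U$. Except with a further probability $e^{-\ell}$,
$$
\sup_{\pi,\pi'}|\langle P^\perp\zeta_1(\pi),\zeta_2(\pi')\rangle|\le C\,\frac{\sqrt{k\Delta}+\sqrt{(k+\Delta)\Delta}}{m}\le C\eta^2. \tag{7}
$$
The rest of the proof is deterministic.

*Step 2: the true projection nearly fits.* We have $P^\perp a_j=y+P^\perp\zeta_j$. Expand the product $\langle P^\perp a_1(\pi),P^\perp a_2(\pi')\rangle$ into four terms. Three of them contain $y$, and these are at most $C\eta^2$ in absolute value by (5), (6) and Cauchy–Schwarz. The fourth is bounded by (7).

Next, polarization gives
$$
\begin{aligned}
\bar a(\pi)^\top P\bar a(\pi')-Q(\pi,\pi')
={}&\tfrac14\langle P(\zeta_1-\zeta_2)(\pi),P(\zeta_1-\zeta_2)(\pi')\rangle\\
&-\tfrac12\langle P^\perp a_1(\pi),P^\perp a_2(\pi')\rangle-\tfrac12\langle P^\perp a_2(\pi),P^\perp a_1(\pi')\rangle .
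\end{aligned}
$$
The first term is at most $C\Delta/m$ in absolute value, by (6). So the objective in Step 2 of the algorithm is at most $C\eta^2$ at the feasible matrix $H=P$.

*Step 3: lengths.* The objective is no larger at $\hat H$. Thus $|\bar a(\pi)^\top(\hat H-P)\bar a(\pi')|\le C\eta^2$ for all $\pi,\pi'$. By bilinearity,
$$
\big|\,\|g(c)\|^2-\|P\bar a(c)\|^2\big|\le C\eta^2\|c\|_1^2 .
$$
For $a,b\ge0$ we have $|a-b|\le\sqrt{|a^2-b^2|}$, so the two lengths differ by at most $C\eta\|c\|_1$. Also $\|P\bar a(c)-z(c)\|\le C\eta\|c\|_1$, by (6). This proves (2). None of these constants depends on $\lambda$, so they determine a universal $C_0$. ∎

**Proof of Lemma 2.** Let $K$ be the closure of $\{z(c):\|c\|_1\le1\}$. It is compact, convex and symmetric, and its span has dimension at most $r$.

Suppose that distinct $\pi,\pi'\in\mathcal D$ satisfy $z(\pi)-z(\pi')\in K/2$. Then $\|z(\pi-\pi'-c)\|$ can be made arbitrarily small with $\|c\|_1\le1/2$. By (2),
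$$
\inf_{\|c\|_1\le1/2}\|g(\pi-\pi'-c)\|\le\tfrac52\lambda .
$$
So each of the two policies covers the other, and the later one would not have been added.

It follows that the sets $z(\pi)+K/4$, $\pi\in\mathcal D$, are disjoint. They all lie in $\frac54K$. Comparing volumes in the span of $K$ gives $|\mathcal D|\le5^r$. If $K=\{0\}$, disjointness gives $|\mathcal D|=1$ directly.

For the second claim, put $F_{\mathcal A}(u)=\sup_{\pi\in\mathcal A}|u^\top g(\pi)|$. Every policy is covered by a member of $\mathcal D$, so
$$
F_\Pi(u)\le F_{\mathcal D}(u)+\tfrac12F_\Pi(u)+3\lambda\|u\|.
$$
Hence $F_\Pi(u)\le2F_{\mathcal D}(u)+6\lambda\|u\|$. The right side is the support function of the compact convex set
$$
\{g(c):\ \mathrm{supp}(c)\subseteq\mathcal D,\ \|c\|_1\le2\}+\{u:\|u\|\le6\lambda\}.
$$
This set therefore contains every $g(\pi)$, which means that $\|g(\pi-c_\pi)\|\le6\lambda$. Since $\|\pi-c_\pi\|_1\le3$, (2) gives $\|z(\pi-c_\pi)\|\le9\lambda$. ∎

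**Proof of Theorem 1.** We work on $\bigcap_{j=0}^3\mathcal E_j$, which has probability at least $1-4q_n$. On this event, $\sigma/\sqrt2\le\hat\sigma\le\sqrt2\sigma$. Note also that $n/8\le m\le n$.

*The first bound.* By Lemma 1, except with probability $e^{-\ell}$,
$$
\sup_\pi|\rho^\top\hat v_3(\pi)-V(\pi)|\le10\sigma\sqrt{\Delta/m}\le15\hat\sigma\sqrt{\Delta/m}.
$$
The interval in Step 5 then contains $V(\pi)$ for every $\pi$. Consequently,
$$
|\hat V(\pi)-V(\pi)|\le\min\big\{|\tilde V(\pi)-V(\pi)|,\ 30\sqrt2\,\sigma\sqrt{\Delta/m}\big\}. \tag{8}
$$

*The second bound.* The infimum in (3) is deterministic and positive. Fix a subspace $S$ that attains it within a factor of two, and put $r=\dim S$. If $r>\Delta$ or $\alpha_S>\sqrt{\Delta/m}$, the bracket in (3) is at least $\sigma\sqrt{\Delta/n}$, and (8) suffices.

Otherwise, Proposition 1 and Lemma 2 apply, except with probability $6e^{-\ell}$. Decompose
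$$
\tilde V(\pi)-V(\pi)=\rho^\top(\hat v_3-v)(c_\pi)-\rho^\top v(\pi-c_\pi). \tag{9}
$$

The set $\mathcal D$ depends only on folds 0, 1 and 2, and $d(\mathcal D)\le2\log(2\cdot5^r)$. Condition on those folds and apply Lemma 1 to $\mathcal D$. Except with probability $e^{-\ell}$, the first term in (9) has absolute value at most
$$
2\max_{\pi'\in\mathcal D}|\rho^\top(\hat v_3-v)(\pi')|\le C\sigma\sqrt{(r+\ell)/m}.
$$

For the second term, put $c=\pi-c_\pi$ and let $\beta$ attain $\sigma_S$. With $y$ as in (5), we have $v(c)=W^{-1}z(c)+W^{-1}y(c)$. The vector $W^{-1}z(c)$ lies in $S$, where $\rho$ and $\beta$ agree as linear functionals. Therefore
$$
\begin{aligned}
|\rho^\top v(c)|&\le\|W^{-1}\beta\|\,\|z(c)\|+\|W^{-1}\rho\|\,\|y(c)\|\\
&\le9\sqrt2\,\sigma_S\lambda+6\sigma\alpha_S .
\end{aligned}
$$
Together with (8), this proves the bound on $\sup_\pi|\hat V(\pi)-V(\pi)|$. The excluded events have total probability at most $8e^{-\ell}=\delta$.

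Finally, $R(\hat\pi)\le2\sup_\pi|\hat V(\pi)-V(\pi)|+\hat\sigma/n$. The last term is absorbed because the minimum in (3) is at least $\sigma\sqrt{\ell/n}$. ∎

**Proof of Corollary 1.** Put $\theta=\Theta^\top\rho$, so that $V(f)=\mathbb E[f(X)\theta^\top X]$. Let $B$ denote the minimum in the statement. If $\beta$ attains $\sigma_S$, then $\theta^\top X=\mathbb E[\beta^\top\Gamma\mid X]$. Jensen's inequality gives $s\le\sigma_S\le\sigma$, and hence $s\sqrt{\bar p/n}\le B$.

The variable $\{\mathbb E_n(\theta^\top X)^2\}^{1/2}$ has mean at most $s$, and it is an $(s/\sqrt n)$-Lipschitz function of a standard Gaussian vector. So it exceeds $\sqrt2s$ with probability at most $e^{-n(\sqrt2-1)^2/2}\le e^{-n/12}$.

Apply Theorem 1 to $\mathcal H$. Apply Lemma 1, with $U=\theta^\top X$ and $x=\ell$, to both $\mathcal H$ and $\Pi$. With the stated probability, all of these bounds hold.

The objective defining $\hat\theta$ is a nonnegative maximum of finitely many affine functions, so it attains its minimum. Its value at $\theta$ is at most $CB$. Therefore
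$$
\sup_{f\in\mathcal H}\big|\mathbb E_n[f(X)(\hat\theta-\theta)^\top X]\big|\le CB.
$$
Members of $\mathcal H$ pick out the sample points at which $(\hat\theta-\theta)^\top X_i$ is positive, and those at which it is negative. Hence $\mathbb E_n|(\hat\theta-\theta)^\top X|\le CB$. For every $\pi\in\Pi$, it follows that
$$
\big|\hat\theta^\top\mathbb E_n[\pi(X)X]-V(\pi)\big|\le CB+10s\sqrt{(d+\ell)/n}.
$$
The regret is at most twice this bound plus $\hat\sigma/n$, and $\hat\sigma/n\le CB$. ∎

## Appendix B. Proof of the lower bound

We use Assouad's method. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is jointly convex and subadditive over products. It satisfies $\mathrm{TV}\le H$ and $H^2(N(a,1),N(-a,1))\le a^2$.

**Lemma 4 (An unknown common sign).** Let $P_\pm$ be the law of $\xi(a_0,\pm a_1)+N(0,I_2)$, where $\xi$ is an independent uniform sign. Then $H^2(P_+,P_-)\le\min\{a_1^2,\ 2a_0^2a_1^2\}$.

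*Proof.* The first bound follows from convexity, by conditioning on $\xi$.

For the second, the densities with respect to $N(0,I_2)$ are $e^{-(a_0^2+a_1^2)/2}\cosh(x\pm y)$, where $x=a_0Z_0$ and $y=a_1Z_1$. We have
$$
\begin{aligned}
\Big(\sqrt{\cosh(x+y)}-\sqrt{\cosh(x-y)}\Big)^2
&\le\frac{(2\sinh x\sinh y)^2}{2\cosh x\cosh y}\\
&\le2(x\sinh x)(y\sinh y).
\end{aligned}
$$
Now use $\mathbb E[aZ\sinh(aZ)]=a^2e^{a^2/2}$ for $Z\sim N(0,1)$. ∎

**Proof of Theorem 2.** Rescale $\rho$ and apply an invertible linear map to the outcomes, so that $\bar\sigma=2$ and $\rho=(1,0,\dots,0)$.

Let $X$ be uniform on $J\le d$ of the shattered points, $x_1,\dots,x_J$. Set
$$
Y(t)=(t-\tfrac12)\{\tau(X)+\varepsilon\},
$$
where $\varepsilon\sim N(0,I_k)$, the fair coin $T$, and $X$ are independent. Then $\Gamma=\tau(X)+\varepsilon$ and $\Sigma=I+\mathbb E[\tau(X)\tau(X)^\top]$. Each observation is equivalent to $(X,\Gamma)$ together with an independent coin.

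We use two families, each indexed by signs $\omega\in\{\pm1\}^J$.

*Family A (rank one).* Take $J=d$ and
$$
\kappa^2=\frac{\min\{d,\ \gamma^2\max(d,\sqrt{kd})\}}{8n},\qquad b=\frac\kappa\gamma .
$$
For $w\in\{\pm(k-1)^{-1/2}\}^{k-1}$, put $\tau(x_j)=\omega_j(\kappa,bw)$ and $\beta=(0,\gamma w)$.

*Family B (rank at most $r$).* Take $J=\min(r,d)$ and
$$
\kappa^2=\frac J{8n},\qquad b=\frac{\kappa\sqrt J}{\gamma}.
$$
Let $u_1,\dots,u_J$ be standard basis vectors of $\mathbb R^{k-1}$. Put $\tau(x_j)=(\omega_j\kappa,bu_j)$ and $\beta=(0,\gamma J^{-1/2}\sum_j\omega_ju_j)$.

*Membership in $\mathcal P$.* In both families, the condition on $n$ gives $b\le1$ and $\kappa\le\gamma$. Let $S$ be the span of the vectors $\tau(x_j)$. Since $\beta^\top\tau(x_j)=\omega_j\kappa=\rho^\top\tau(x_j)$, we have $\beta-\rho\in S^\perp$. Thus
$$
\sigma_S^2\le\|\beta\|_\Sigma^2=\gamma^2+\kappa^2\le(\gamma\bar\sigma)^2,\qquad\sigma^2=1+\kappa^2\le\bar\sigma^2 .
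$$
Also $\|\tau(X)\|\le\sqrt2$ and $\Sigma\succeq I$, so
$$
\|u^\top\Gamma\|_{\psi_2}\le\big(\sqrt{8/3}+\sqrt{2/\log2}\big)\|u\|\le4\|u\|_\Sigma .
$$

*Neighboring laws are close.* Put the uniform prior on $\omega$, and in Family A an independent uniform prior on $w$. Let $P_\omega$ be the law of the sample given $\omega$. Fix $j$, and let $\omega'$ differ from $\omega$ only in coordinate $j$.

Condition on the covariates, whose law does not depend on $\omega$. Let $n_j$ be the number equal to $x_j$, so that $\mathbb En_j=n/J$. Under $P_\omega$, the $k$ coordinate sequences of the scores are then independent. The first contributes at most $n_j\kappa^2$ to $H^2$, which has expectation at most $1/8$. In Family B, the other coordinates contribute nothing.

In Family A, consider any one of the other $k-1$ coordinates. Its normalized signed sums outside and inside cell $j$ are sufficient statistics. They have the form in Lemma 4, with
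$$
a_0^2=\frac{(n-n_j)b^2}{k-1},\qquad a_1^2=\frac{n_jb^2}{k-1}.
$$
The expected total contribution of these coordinates is therefore at most
$$
\min\Big\{\frac{nb^2}{d},\ \frac{2n^2b^4}{d(k-1)}\Big\}.
$$
If $d\ge k$, then $nb^2\le d/8$, and the first entry is at most $1/8$. If $d<k$, then $nb^2\le\sqrt{kd}/8$, and the second entry is at most $1/16$.

In both families, we conclude that $H^2(P_\omega,P_{\omega'})\le1/4$. Hence $\mathrm{TV}(P_\omega,P_{\omega'})\le1/2$.

*Regret.* Since $\Pi$ shatters the support of $X$,
$$
R(\hat\pi)=\frac\kappa J\sum_{j=1}^J\big|\hat\pi(x_j)-\mathbf 1\{\omega_j=-1\}\big|.
$$
Pair each $\omega$ with its neighbor in coordinate $j$. The $j$-th summand has prior expectation at least $(1-\mathrm{TV})/2\ge1/4$. So the Bayes regret is at least $\kappa/4$.

Since $R\le\kappa$, the prior probability that $R\ge\kappa/8$ is at least $1/7$. The same is then true under some member of the family.

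Finally, write $\kappa_A$ and $\kappa_B$ for the two values of $\kappa$. Then
$$
\min\{d,\ r+\gamma^2(d+\sqrt{kd})\}\le8n\kappa_B^2+16n\kappa_A^2\le24n\max(\kappa_A^2,\kappa_B^2).
$$
Choose the family with the larger $\kappa$. Since $\bar\sigma=2$ and $16\sqrt{24}<80$, this proves (4). ∎
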